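\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode,float,mdframed}
\newmdenv[linewidth=1pt]{questionbox}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}

\title{Stochastic L-System Inference in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lotfi and McQuillan described the stochastic L-systems most likely to generate a given sequence of strings as the solutions of a nonconvex program, and asked for faster ways to construct them. For a sequence with $m$ steps, $k$ letters and total length $N$, we prove that some system with $O(m^3\log^{10}N/\eta)$ productions per letter attains a $1-\eta$ fraction of the optimal probability. For fixed $\eta$, such a system can be found deterministically in time $2^{O(km^3\log^{11}N)}$. The version of the problem with a single derivation can be solved exactly in time $N^{O(k+m\log N)}$. Both bounds are quasi-polynomial for exponentially growing sequences over a fixed alphabet. Conversely, approximating either problem within a factor of two is NP-hard over four letters. Unless $\mathrm{FPT}=\mathrm{W}[1]$, it is impossible in polynomial time even with five letters and six steps.
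\end{abstract}

\section{Introduction}

Lindenmayer systems, or L-systems, rewrite all letters of a string at once and are a standard model of plant development \cite{Lin,PL}. In a stochastic L-system, each occurrence of a letter chooses its replacement at random. The inference problem is to recover the rules and their probabilities from an observed sequence of strings.

For deterministic context-free systems, the complexity of inference is known. It is polynomial for a fixed alphabet \cite{MBP} and NP-complete for unrestricted alphabets \cite{Duffy}; see also \cite{ER}, and see \cite{LMR} for a reduction to independent set. There are also hardness results for training related models, such as probabilistic automata \cite{AW} and probabilistic context-free grammars \cite{CS}.

For stochastic L-systems, Bernard and McQuillan \cite{BM} gave a heuristic. The closest work to ours is that of Lotfi and McQuillan \cite{LM}. They reduce the search for the most probable derivation to a maximization over all derivations. They reduce the search for the most probable system to the maximization of a posynomial, which is passed to a nonlinear solver. There can be exponentially many derivations, and the posynomial can have local maxima that are not global. Finding faster methods is left open in \cite{LM}. We know of no earlier subexponential algorithm with a constant-factor guarantee for either problem over a general fixed alphabet, even for a bounded number of steps.

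This paper gives algorithms with global guarantees in which the length of the strings enters the exponent only through its logarithm. The main result, Theorem~\ref{thm:sparse}, strengthens Theorem 5.1 of \cite{LM}. It shows that an optimal system can be thinned to a few of its productions while keeping nearly all of its probability. The guarantee is multiplicative in the probability itself, however small that is. We also show that, under standard assumptions, the running times cannot be made polynomial. In particular, the tractability of deterministic inference over fixed alphabets does not extend to stochastic inference.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:tools} states the questions and develops the tools. Section~\ref{sec:der} treats single derivations. Section~\ref{sec:sparse} proves the main theorem, and Section~\ref{sec:alg} turns it into an algorithm. Section~\ref{sec:hard} contains the lower bounds.

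\section{Preliminaries and Notation}\label{sec:prelim}

The empty word is $\varepsilon$, and $|w|_a$ counts the occurrences of the letter $a$ in $w$. Subwords are contiguous, $\log$ has base $2$, and $\|\cdot\|$ is the Euclidean operator norm. All implied constants are absolute.

\subsection{Stochastic 0L-systems}

An S0L-system $G=(V,\omega,P,p)$ has an alphabet $V$, an axiom $\omega\in V^*$, and a finite set $P$ of productions $a\to s$ with $a\in V$ and $s\in V^*$. The word $s$ is a \emph{successor} of $a$, and may be empty, as in \cite{LM}. For each $a$, the probabilities $p(a\to s)$ sum to $1$.

A \emph{derivation} $d$ of $\theta=(w_0,\dots,w_m)$, where $w_0=\omega$, assigns a production to each position of each $w_j$ with $j<m$, so that the successors concatenate to $w_{j+1}$. Its probability $p(d)$ is the product of the probabilities of these productions. We put $p(\theta)=\sum_d p(d)$. Equivalently, $p(\theta)=\prod_{j<m}p(w_j\Rightarrow w_{j+1})$, where $p(u\Rightarrow v)$ is the probability that one step rewrites $u$ as $v$.

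Since $\varepsilon$ derives only itself, we assume that $w_0,\dots,w_{m-1}$ are nonempty. We take $V$ to be the set of letters in $\theta$ and write
\[
k=|V|,\qquad N=\sum_{j=0}^m|w_j|\ge2,\qquad n_a=\sum_{j=0}^{m-1}|w_j|_a .
\]
Letters with $n_a=0$ receive the production $a\to a$ and are ignored from now on.

\subsection{The probability as a matrix product}

Let $W$ be the set of subwords of $w_1,\dots,w_m$, including $\varepsilon$, so that $|W|\le N^2$. No derivation of $\theta$ uses a successor outside $W$, and the probability of such a successor can be moved into $W$ without loss. We therefore identify systems with points of
\[
\Delta=\Big\{(x_{a\to s})_{a,\,s\in W}\ :\ x\ge0,\ \sum_s x_{a\to s}=1\text{ for every }a\Big\}.
\]

For $j<m$ and a word $s$, define a $0/1$ matrix $E_{j,s}$ indexed by $\{0,\dots,|w_{j+1}|\}$. Its $(i,i')$ entry is $1$ exactly when $i'=i+|s|$ and positions $i+1,\dots,i'$ of $w_{j+1}$ spell $s$. Then $E_{j,ss'}=E_{j,s}E_{j,s'}$. Each row and column has at most one $1$, so $\|E_{j,s}\|\le1$. With $M_{j,a}(x)=\sum_s x_{a\to s}E_{j,s}$, the probability that $x$ generates $\theta$ is
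\begin{equation}\label{eq:F}
F(x)=\prod_{j=0}^{m-1}\Big(M_{j,w_j[1]}(x)\cdots M_{j,w_j[|w_j|]}(x)\Big)_{0,\,|w_{j+1}|}.
\end{equation}
This is the posynomial of \cite{LM}. It has degree at most $N$, and we will also evaluate it at complex points. For rational $x\in\Delta$, formula \eqref{eq:F} computes $F(x)$ in polynomial time. Replacing sums by maxima computes a most probable derivation in $x$.

\begin{example}
For $\theta=(AA,AA)$ we have $F(x)=x_{A\to A}^2+2x_{A\to\varepsilon}x_{A\to AA}$. The maximum is $1$, but $x_{A\to\varepsilon}=x_{A\to AA}=\frac12$ is a strict local maximum with value $\frac12$.
\end{example}

\section{Main Questions and Mathematical Tools}\label{sec:tools}

Let $\OPT_1$ be the maximum of $p(d)$ over all systems and all derivations of $\theta$, and let $\OPT_2=\max_\Delta F$. We study the computational forms of the two questions of \cite{LM}.

\begin{questionbox}
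\textbf{Question 1.} How quickly can one find a system and a derivation $d$ of $\theta$ with $p(d)=\OPT_1$?
\end{questionbox}

\begin{questionbox}
\textbf{Question 2.} Given $0<\eta\le\frac12$, how many productions are needed to obtain $p(\theta)\ge(1-\eta)\OPT_2$, and how quickly can such a system be found?
\end{questionbox}

Our bounds are expressed through $\lambda_i=1+\log(1/\OPT_i)$, which is small when there are few steps.

\begin{lm}\label{lm:lambda}
We have $\OPT_2\ge\OPT_1\ge(eN)^{-m}$. Hence $\lambda_2\le\lambda_1=O(m\log N)$.
\end{lm}

\begin{proof}
In each step, let the first letter of $w_j$ produce $w_{j+1}$, and erase the other letters. Suppose that $a$ is the first letter in $m_a$ steps. For each of them, add probability $1/n_a$ to the production used, and give the remaining $1-m_a/n_a$ to $a\to\varepsilon$. The occurrences of $a$ then contribute at least
$n_a^{-m_a}(1-m_a/n_a)^{n_a-m_a}\ge(en_a)^{-m_a}$, and $\sum_a m_a=m$.
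\end{proof}

Besides Hoeffding's inequality, we use four classical facts.
\begin{itemize}
\item \emph{Weighted AM--GM.} If $x_i\ge0$, $\sum x_i\le1$, and $c_i>0$ have sum $c$, then $\prod x_i^{c_i}\le\prod(c_i/c)^{c_i}$.
\item \emph{Fine--Wilf} \cite{FW}. A word with periods $q,q'$ and length at least $q+q'$ has period $\gcd(q,q')$.
\item \emph{Von Neumann} \cite{vN}. If $\|T\|\le1$ and $f$ is a complex polynomial, then $\|f(T)\|\le\max_{|z|=1}|f(z)|$.
\item \emph{Kolmogorov--Rogozin} \cite{Rog}. If an integer random variable takes each value with probability at most $1-\xi$, then a sum of $n$ independent copies takes each value with probability $O(1/\sqrt{n\xi})$.
\end{itemize}

The next lemma is the familiar description of the borders of a word by arithmetic progressions. A \emph{prefix chain} is a set of words totally ordered by the prefix relation, and a \emph{suffix chain} is defined likewise.

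\begin{lm}\label{lm:border}
A subset of $W$ that is both a prefix chain and a suffix chain can be partitioned into $O(\log N)$ classes, each contained in a set $\{v^tu:0\le t\le N\}$ with $v\ne\varepsilon$.
\end{lm}

\begin{proof}
Put $\varepsilon$ in its own class, and group the other words by the interval $[2^i,2^{i+1})$ containing their length. Let $s$ be the longest word of a group and $q$ its least period. Any other member $s'$ is a prefix and a suffix of $s$, so $|s|-|s'|<|s|/2$ is a period of $s$. By Fine--Wilf, $q$ divides it. Take $v$ and $u$ to be the prefixes of $s$ of lengths $q$ and $|s|\bmod q$.
\end{proof}

A distribution on one class is thus a distribution $x$ on $\{0,\dots,N\}$. We write $\varphi_x(z)=\sum_t x_tz^t$. The following lemma is related to the sparsification of abelian Cayley graphs \cite{KPS,BKMT}, and its error condition is modelled on the singular value approximation of \cite{APPSV}. We need $x$ to be an exact average of sparse vectors, so we give a direct proof. It uses the standard device of a maximal dissociated set, as in \cite{Chang}.

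\begin{lm}\label{lm:scalar}
Every probability vector $x$ on $\{0,\dots,N\}$ is a finite convex combination of probability vectors $y$ that are supported on $O(\log^6N)$ points of the support of $x$ and satisfy
\begin{equation}\label{eq:good}
|\varphi_x(z)|+2|\varphi_y(z)-\varphi_x(z)|\le1+1/N\qquad\text{whenever }|z|=1.
\end{equation}
\end{lm}

\begin{proof}
The vectors $y$ with these properties form a compact set. By the separation theorem, it suffices to find, for each real linear functional $\ell$, one such $y$ with $\ell(y)=\ell(x)$.

Let $Q=17N^2$. For $g=(\alpha,\beta)\in(\mathbb Z/Q\mathbb Z)^2$, let $\vartheta_g(t)\in(-\pi,\pi]$ be the argument of $\exp(2\pi\mathrm i(\alpha t+\beta)/Q)$. Define the energy of $g$ as $\mathcal E(g)=\sum_t x_t\vartheta_g(t)^2$.

Scan the group in order of nondecreasing energy. Select an element whenever it is not a $\{0,\pm1\}$-combination of those already selected. The selected elements $g_1,\dots,g_r$ have distinct subset sums, so $r\le2\log Q$. Every $g$ can be written as $\sum_i c_ig_i$ with $c_i\in\{0,\pm1\}$, where $\mathcal E(g_i)\le\mathcal E(g)$ whenever $c_i\ne0$.

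Let $\Pi$ be the polytope of probability vectors on the support of $x$ that agree with $x$ on $\ell$ and on the means of all the functions $\vartheta_{g_i}$ and $\vartheta_{g_i}^2$. Its vertices have at most $2r+2$ nonzero coordinates.

Fix $z=\exp(2\pi\mathrm i\alpha/Q)$ and put $b(z)=1-|\varphi_x(z)|+1/Q$. Choose $\beta$ so that the real part of $\exp(2\pi\mathrm i\beta/Q)\varphi_x(z)$ is at least $|\varphi_x(z)|\cos(\pi/Q)$, and let $g=(\alpha,\beta)$. Since $\vartheta^2\le5(1-\cos\vartheta)$ on $[-\pi,\pi]$, we have $\mathcal E(g)\le5b(z)$.

Write $g=\sum c_ig_i$ as above, and let $\psi=\sum c_i\vartheta_{g_i}$. Then $e^{\mathrm i\psi}=e^{\mathrm i\vartheta_g}$ and $\psi^2\le r\sum_{c_i\ne0}\vartheta_{g_i}^2$. For every $y\in\Pi$ it follows that
\begin{align*}
|\varphi_y(z)-\varphi_x(z)|
&=\Big|\sum_t(y_t-x_t)\big(e^{\mathrm i\psi(t)}-1-\mathrm i\psi(t)\big)\Big|\\
&\le\tfrac12\sum_t(y_t+x_t)\psi(t)^2\ \le\ r^2\mathcal E(g)\ \le\ 5r^2b(z).
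\end{align*}

Now write $x$ as the mean of a random vertex of $\Pi$, and let $y$ be the average of $J$ independent copies of that vertex. Apply Hoeffding's inequality to the real and imaginary parts, with threshold $b(z)/4$. This gives
\[
\Pr\big[\,|\varphi_y(z)-\varphi_x(z)|>b(z)/2\,\big]\le4\exp\big(-J/(800r^4)\big).
\]
For some $J=O(r^4\log Q)$, there is therefore an outcome $y$ for which the left side of \eqref{eq:good} is at most $1+1/Q$ at every $Q$th root of unity. That expression is $5N$-Lipschitz along the unit circle, so it is everywhere at most $1+(1+5\pi N)/Q\le1+1/N$. Finally, $\ell(y)=\ell(x)$, and $y$ has at most $J(2r+2)=O(\log^6N)$ nonzero coordinates.
\end{proof}

The last tool is a form of Zhandry's bound for small-range distributions \cite{Zhandry}. The idea of interpolating in $1/K$ is taken from there, and we include a proof for completeness.

\begin{lm}\label{lm:sample}
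Let $Y$ be a random real vector with finitely many values and mean $x$. Let $\overline Y_K$ be the average of $K$ independent copies. If $f$ is a real polynomial of degree at most $D$, where $D\ge1$, and $|f|\le B$ on the convex hull of the values of $Y$, then
\[
|\Ex f(\overline Y_K)-f(x)|\le220\,BD^3/K.
\]
\end{lm}

\begin{proof}
Expand a monomial of degree $l$ in $\overline Y_K$, and group the terms according to which factors come from the same copy. A partition of the factors into $c$ groups has weight $K(K-1)\cdots(K-c+1)/K^l$. Thus $\Ex f(\overline Y_K)$ is a polynomial in $1/K$ of degree at most $D$. Its constant term comes from $c=l$ and equals $f(x)$. Consequently
\[
\Ex f(\overline Y_K)-f(x)=h(1/K)/K
\]
for a polynomial $h$ of degree less than $D$, and $|h(1/K)|\le2BK$ for every positive integer $K$. This proves the lemma for $K\le4D^3$.

For $K>4D^3$, interpolate $h$ at the points $1/K_i$, where $K_i=\lceil4D^3/i^2\rceil\le5D^3/i^2$ and $1\le i\le D$. The numbers $s_i=4D^3/K_i$ satisfy $i^2-i^2/(4D)\le s_i\le i^2$. Hence, for $j\ne i$,
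\[
|s_j-s_i|\ge|j^2-i^2|(1-u_{ij}),\qquad\text{where }u_{ij}=\frac{\max(i,j)}{4D|j-i|}\le\frac14 .
\]
Since $\ln(et)/t$ decreases for $t\ge1$,
\[
\sum_{j\ne i}u_{ij}\le\frac14+\frac{i\ln(eD)}{2D}\le\frac14+\frac{\ln(ei)}2 .
\]
Using $(1-u)^{-1}\le e^{4u/3}$ for $0\le u\le\frac14$, we obtain $\prod_{j\ne i}(1-u_{ij})^{-1}\le e\,i^{2/3}$. The point $1/K$ lies between $0$ and all the nodes, so the $i$th Lagrange basis polynomial there has absolute value at most
\[
\prod_{j\ne i}\frac{s_j}{|s_j-s_i|}
\le e\,i^{2/3}\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}
= e\,i^{2/3}\frac{2(D!)^2}{(D-i)!(D+i)!}\le2e\,i^{2/3}.
\]
Therefore $|h(1/K)|\le20eBD^3\sum_{i\ge1} i^{-4/3}\le220BD^3$.
\end{proof}

\section{Computing an Optimal Derivation}\label{sec:der}

Question 1 is the easier one. It suffices to combine Lemma~\ref{lm:lambda} with the observation of \cite[Corollary 4.2]{LM} that optimal probabilities are relative frequencies.

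\begin{thm}\label{thm:der}
A system and a derivation attaining $\OPT_1$ can be found in time $N^{O(k+\lambda_1)}$, which is at most $N^{O(k+m\log N)}$.
\end{thm}

\begin{proof}
Fix an optimal derivation. By weighted AM--GM, it has probability $\OPT_1$ when $x_{a\to s}$ is the number of uses of $a\to s$ divided by $n_a$. Each letter has at most one production with probability above $\frac12$, and every other production used costs a factor of at least $2$. So $x$ has at most $k+\log(1/\OPT_1)$ nonzero coordinates.

For $\Lambda=1,2,4,\dots$, list all $x\in\Delta$ that have at most $k+\Lambda$ nonzero coordinates and for which every $n_ax_{a\to s}$ is an integer. There are $N^{O(k+\Lambda)}$ of them. Compute a most probable derivation in each, and stop if the best probability in the round is at least $2^{-\Lambda}$. This happens exactly when $\Lambda\ge\log(1/\OPT_1)$, and then the list contains an optimal system.
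\end{proof}

\section{Determining a Sparse Near-Optimal S0L-System}\label{sec:sparse}

The preceding argument does not apply to Question 2, because $p(\theta)$ may be a sum of exponentially many tiny terms. Instead, we write an optimal system as an average of sparse systems, chosen so that $F$ behaves on their convex hull like a polynomial of degree $O(\lambda_2)$. A small sample of these systems then suffices.

\begin{thm}\label{thm:sparse}
There is an absolute constant $C$ with the following property. For every $\theta$, every $x\in\Delta$ with $F(x)=\OPT_2$, and every $0<\eta\le\frac12$, there is a system $y\in\Delta$ such that:
\begin{enumerate}
\item every production of $y$ is a production of $x$;
\item each letter has at most $C\lambda_2^3\log^7N/\eta=O(m^3\log^{10}N/\eta)$ productions in $y$;
\item $F(y)\ge(1-\eta)\OPT_2$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $F(x)=e^{-L}$.

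\medskip\noindent\emph{Step 1: most of the probability lies in a few classes.}
Let $b_a$ be the largest mass that the successor distribution of $a$ gives to a prefix chain. The words contributing to a fixed row of $M_{j,a}(x)$ form a prefix chain, so every row sum is at most $b_a$. By \eqref{eq:F},
\[
e^{-L}\le\prod_a b_a^{n_a}\le\exp\Big(-\sum_a n_a(1-b_a)\Big).
\]
Column sums give the same bound for suffix chains. For each $a$, intersect a heaviest prefix chain with a heaviest suffix chain, and discard words of probability zero. Call the result the \emph{core} of $a$. If $\rho_a$ is the mass outside the core, then
\begin{equation}\label{eq:rho}
\sum_a n_a\rho_a\le2L.
\end{equation}
Partition each core into $O(\log N)$ classes by Lemma~\ref{lm:border}.

\medskip\noindent\emph{Step 2: a random sparse system.}
Define a random point $Y\in\Delta$ as follows. For each class, apply Lemma~\ref{lm:scalar} to the conditional distribution of the exponent $t$ in $v^tu$. Draw one vector from the resulting convex combination, and scale it by the mass of the class. If $\rho_a>0$, also draw one successor outside the core of $a$, in proportion to $x$, and give it mass $\rho_a$.

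Then $\Ex Y=x$. Each value of $Y$ has $O(\log^7N)$ productions per letter, all of them productions of $x$. Let $\mathcal C\subseteq\Delta$ be the convex hull of these values. Every $y\in\mathcal C$ gives each class the same mass as $x$ does. By convexity, its conditional distribution on each class satisfies \eqref{eq:good}.

\medskip\noindent\emph{Step 3: a bound at complex points.}
Let $y\in\mathcal C$, and let $\zeta\in\mathbb C$ with $|\zeta|\le2$. Consider a class of $a$ with mass $\mu$. Let $\varphi$ and $\widetilde\varphi$ be the generating polynomials of its conditional distributions under $x$ and $y$. The contribution of this class to $M_{j,a}(x+\zeta(y-x))$ is
\[
\mu\cdot\big(\varphi+\zeta(\widetilde\varphi-\varphi)\big)(E_{j,v})\,E_{j,u}.
\]
By von Neumann's inequality and \eqref{eq:good}, its norm is at most $\mu(1+1/N)$. The coefficients of the words outside the core have absolute values summing to at most $5\rho_a$. Hence
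\[
\|M_{j,a}(x+\zeta(y-x))\|\le1+1/N+4\rho_a .
\]
Put $D=\lceil(1+9L)/\ln2\rceil=O(\lambda_2)$. From \eqref{eq:F} and \eqref{eq:rho} we get
\begin{equation}\label{eq:disc}
|F(x+\zeta(y-x))|\le e^{1+8L}\le2^D\,\OPT_2 .
\end{equation}

\medskip\noindent\emph{Step 4: sampling.}
Expand $F(y)=\sum_lF_l(y)$, where $F_l$ is homogeneous of degree $l$ in $y-x$. Cauchy's estimate applied to \eqref{eq:disc} gives $|F_l|\le2^{D-l}\OPT_2$ on $\mathcal C$. Because $x$ is a global maximizer, we also have $0\le F\le\OPT_2$ on $\mathcal C$. The polynomial
\[
f=\sum_{l\le D}F_l=F-\sum_{l>D}F_l
\]
therefore satisfies $|f|\le2\OPT_2$ on $\mathcal C$. Apply Lemma~\ref{lm:sample} to $f$, and separately to each $F_l$ with $l>D$:
\[
|\Ex F(\overline Y_K)-F(x)|
\le\frac{220}{K}\Big(2D^3+\sum_{l>D}l^32^{D-l}\Big)\OPT_2
\le\frac{12000D^3}{K}\,\OPT_2 .
\]
The last step uses $\sum_{i\ge1}(1+i)^32^{-i}=51$. For $K=\lceil12000D^3/\eta\rceil$, some value $y$ of $\overline Y_K$ has $F(y)\ge(1-\eta)\OPT_2$. It has $O(K\log^7N)$ productions per letter, as required.
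\end{proof}

\begin{remark}
The proof compares $x$ only with systems whose productions are productions of $x$. It therefore applies when the allowed productions are restricted, for example to non-erasing ones. In that case $\OPT_2$ and $\lambda_2$ refer to the restricted optimum, assumed positive. Only the estimate $\lambda_2=O(m\log N)$ needs unrestricted productions.
\end{remark}

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} searches the sparse systems supplied by Theorem~\ref{thm:sparse}. Since $\lambda_2$ is unknown, it doubles a guess until the best system found certifies that the guess is large enough.

\begin{algorithm}[H]
\caption{Near-Optimal S0L-System Inference}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{InferSparseSystem}{$\theta,\eta$}
\For{$\Lambda=1,2,4,\dots$}
\State $S\gets\lceil2C(\Lambda+1)^3\lceil\log N\rceil^7/\eta\rceil$ and $H\gets\lceil2SN/\eta\rceil$
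\State list all ways to give each letter between $1$ and $S$ successors from $W$, with weights in $\{1,\dots,H\}$
\State normalize the weights of each letter, and evaluate $F$ by \eqref{eq:F}
\State let $x$ be a best system in the list
\If{$F(x)\ge2^{-\Lambda}$}
\State \textbf{return} $x$, with axiom $w_0$
\EndIf
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:alg}
Let $1/\eta\ge2$ be an integer. Algorithm~\ref{alg:main} returns a system with $p(\theta)\ge(1-\eta)\OPT_2$ in time
\[
2^{O(k\lambda_2^3\,\eta^{-1}\log^7N\,\log(N/\eta))}.
\]
For fixed $\eta$, this is at most $2^{O(km^3\log^{11}N)}$.
\end{thm}

\begin{proof}
Consider a round with $\Lambda+1\ge\lambda_2$. Theorem~\ref{thm:sparse} gives a system $y$ with at most $S$ productions per letter and $F(y)\ge(1-\eta/2)\OPT_2$. The weights $\lceil Hy_{a\to s}\rceil$ define a listed system $y'$ with $y'\ge y/(1+S/H)$ in every coordinate. Since $F$ has nonnegative coefficients and degree at most $N$,
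\[
F(y')\ge(1+S/H)^{-N}F(y)\ge(1-\eta/2)F(y)\ge(1-\eta)\OPT_2 .
\]

If the algorithm stops, then $\OPT_2\ge2^{-\Lambda}$. So $\Lambda+1\ge\lambda_2$, and the output is correct. It stops at the latest when $\Lambda\ge\lambda_2$, because then $F(x)\ge\OPT_2/2\ge2^{-\Lambda}$. Each round lists at most $(N^2H+1)^{kS}$ systems, and $\log H=O(\log(N/\eta))$ by Lemma~\ref{lm:lambda}. The time bound follows.
\end{proof}

Thus Theorems~\ref{thm:der} and~\ref{thm:alg} give quasi-polynomial time whenever $k$, $m$ and $1/\eta$ are polylogarithmic in $N$. This includes exponentially growing sequences over a fixed alphabet, for which $m=O(\log N)$.

\section{Determining the Limits of Inference}\label{sec:hard}

A \emph{$c$-approximation} of $\OPT_i$ is an algorithm that outputs a system with rational probabilities, and for $i=1$ a derivation, whose value is at least $c\,\OPT_i$.

\begin{thm}\label{thm:hard}
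The following hold for both $\OPT_1$ and $\OPT_2$.
\begin{enumerate}
\item For $k=4$, there is no polynomial-time $\frac12$-approximation unless $\mathrm P=\mathrm{NP}$.
\item For $k=5$ and $m=6$, there is no polynomial-time $\frac12$-approximation unless $\mathrm{FPT}=\mathrm W[1]$.
\item For $m=1$, there is no polynomial-time $0.9$-approximation unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{thm}

Part 3 adds a gap to the known hardness of finding a morphism between two words \cite{ER}. For parts 1 and 2 we reduce from the $h$-clique problem, which is NP-complete, and W[1]-complete with parameter $h$ \cite{DF}. Selecting items from delimited lists is a familiar device for string morphism problems; compare \cite{FSV}. Here two stochastic letters must play the roles of all the variables.

Take a simple graph with at least one edge, and let $h\ge2$ and $t=h^2$. For $1\le i,j\le h$, let $R_{ij}$ be the equality relation on vertices if $i=j$, and the adjacency relation otherwise. The graph has an $h$-clique exactly when there are vertices $x_i,y_j$ with $(x_i,y_j)\in R_{ij}$ for all $i,j$.

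Choose distinct nonempty words $a_{i,x}$, $b_{j,y}$, $c_{ij}$ in $0^*$ of polynomial length, where $x,y$ range over the vertices. Over the alphabet $\{A,B,0,1\}$, define
\begin{gather*}
v_{ij}=c_{ij}\,11\prod_{(x,y)\in R_{ij}}\big(a_{i,x}\,1\,b_{j,y}\,11\big)\;c_{ij},\\
u=111\,(A\,11\,A\,1\,B\,11\,B\;111)^t,\qquad v=111\prod_{i,j}(v_{ij}\,111).
\end{gather*}
We call the runs $111$ \emph{separators}, the words between them \emph{blocks}, and the words $a_{i,x}1b_{j,y}$ \emph{items}. Put $\gamma=(4h^3)^{-2t}$. For any system, write $\delta=1-p(1\to1)$.

\begin{lm}\label{lm:gadget}
If the graph has an $h$-clique, then some system with $\delta=0$ has a derivation of $(u,v)$ with probability $\gamma$. Otherwise, every system with $\delta\le t^{-42}$ has $p(u\Rightarrow v)\le0.4\gamma$.
\end{lm}

\begin{proof}
Given a clique, let the inner $A$ and $B$ of block $(i,j)$ produce $a_{i,x_i}$ and $b_{j,y_j}$. Let the outer $A$ and $B$ produce the remaining prefix and suffix of $v_{ij}$. Each of the two letters has $h$ inner successors, which get probability $1/(2h)$, and $t$ outer successors, which get probability $1/(2t)$. This derivation has probability $\gamma$.

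Now suppose there is no clique. A successor of $A$ has \emph{type} $ij$ if its longest prefix in $0^*$ is $c_{ij}$, and type $i$ if that prefix is some $a_{i,x}$. Let $\alpha_{ij}$ and $\alpha_i$ be the masses of these types. Define $\beta_{ij}$ and $\beta_j$ for $B$ in the same way, using suffixes and the words $c_{ij}$ and $b_{j,y}$. With $T_{ij}=\alpha_{ij}\alpha_i\beta_j\beta_{ij}$, weighted AM--GM gives
\begin{equation}\label{eq:T}
\prod_{i,j}T_{ij}\le\gamma .
\end{equation}
In any factorization $v_{ij}=s_1\,11\,s_2\,1\,s_3\,11\,s_4$, the word $s_21s_3$ consists of one or more consecutive items joined by $11$. Hence $s_1,s_2,s_3,s_4$ have types $ij,i,j,ij$. Call such a pair $(s_2,s_3)$ \emph{admissible} for $(i,j)$. A \emph{fault} is an occurrence of $1$ in $u$ that does not use $1\to1$.

\medskip\noindent\emph{Derivations without faults.}
The separators of $u$ produce exactly those of $v$. We may assume that all $T_{ij}>0$, since otherwise these derivations contribute nothing. Independently draw one successor of $A$ of each type $i$ and one successor of $B$ of each type $j$, from the conditional distributions. Let $z_{ij}$ be the probability that the pair drawn for $(i,j)$ is admissible. The total probability of derivations without faults is at most $\prod T_{ij}z_{ij}$.

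Suppose all $t$ pairs were admissible. The word of type $i$ would be used with two different values of $j$, so none of its maximal runs of zeros could be a word $b_{j,y}$. Likewise, the word of type $j$ could have no maximal run $a_{i,x}$. Each $s_21s_3$ would then be a single item, and these items would give a clique. Therefore $\sum(1-z_{ij})\ge1$, and so $\prod z_{ij}\le1/e$. By \eqref{eq:T}, these derivations contribute at most $\gamma/e$.

\medskip\noindent\emph{Derivations with $f\ge1$ faults.}
There are at most $(9t)^f$ choices of faulty positions. The fault-free separators of $u$ produce separators of $v$, in order, and miss at most $f$ of them. There are at most $(t+1)^f$ choices for the missed set. Fix both choices.

Call a block of $v$ \emph{regular} if neither adjacent separator is missed and no fault lies between their preimages. At most $3f$ blocks are not regular. Each regular block is produced by one fault-free block of $u$, determined by our choices. These choices thus contribute at most $\delta^f\prod_{\rm regular}T_{ij}$.

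To bound this product, mix the type masses with those in the first paragraph of the proof, using weights $1-1/t$ and $1/t$. The resulting numbers $T'_{ij}$ satisfy \eqref{eq:T}. They also satisfy $T'_{ij}\ge(1-1/t)^4T_{ij}$ and $T'_{ij}\ge(2t^2)^{-4}$. Since $(1-1/t)^{4t}\ge1/256$, we get
\[
\prod_{\rm regular}T_{ij}\le256\,\gamma\,(2t^2)^{12f}.
\]
As $t\ge4$, we have $9t(t+1)(2t^2)^{12}\delta\le t^{34}\delta\le4^{-8}$. Altogether,
\[
p(u\Rightarrow v)\le\gamma/e+256\gamma\sum_{f\ge1}4^{-8f}<0.4\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
In each part we bound $\OPT_1$ from below on positive instances and $\OPT_2$ from above on negative ones. This suffices because $\OPT_1\le\OPT_2$ and the value of an output can be computed in polynomial time.

Let $r=|v|_1$, and note that $r\ge|u|_1$. Let $\mu$ be the largest probability of a production of the letter $1$. In any step, the successor at one position is determined by the others, so $p(1^r\Rightarrow1^r)\le\mu$. If $\mu$ is attained by a production other than $1\to1$, then some position must avoid that production, and
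\begin{equation}\label{eq:mode}
p(1^r\Rightarrow1^r)\le r(1-\mu).
\end{equation}

\medskip\noindent\emph{Part 1.}
Let $\kappa=\min\{t^{-42},1/(r+1)\}$. Take $\theta=(u,v,1^r,\dots,1^r)$, with $\lceil\log(3/\gamma)\rceil/\kappa$ steps from $1^r$ to $1^r$. This sequence has polynomial length. If there is a clique, adding $0\to\varepsilon$ to the system of Lemma~\ref{lm:gadget} gives $\OPT_1\ge\gamma$.

Suppose there is none. If $\delta\le t^{-42}$, the lemma gives $p(\theta)\le0.4\gamma$. Otherwise, the bounds above and the inequality $\min\{\mu,r(1-\mu)\}\le r/(r+1)$ give $p(1^r\Rightarrow1^r)\le1-\kappa$, so $p(\theta)\le\gamma/3$. Hence $\OPT_2\le0.4\gamma$.

\medskip\noindent\emph{Part 2.}
Let $\xi=\gamma t^{-42}/(100r^2)$ and $n=C_1\xi^{-4}$, where $C_1$ is a sufficiently large absolute integer. With a new letter $Z$, take
\[
\theta=(u,\ v,\ 1^r,\ 1^r,\ 1^{r-1}Z,\ 1^n,\ 1^n).
\]
Its length is at most a computable function of $h$ times a fixed polynomial in the size of the graph.

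If there is a clique, use the productions of Lemma~\ref{lm:gadget} for $A$ and $B$, together with $0\to\varepsilon$ and $Z\to1^{n-r+1}$. Give $1\to Z$ probability $1/n$, and $1\to1$ the rest. Then
\[
\OPT_1\ge\frac\gamma n\Big(1-\frac1n\Big)^{n-1+5r}\ge\frac{0.9\gamma}{en}.
\]

Suppose there is no clique. Let $q$ be the mass of the successors of $1$ outside $1^*$. We may assume $q<1$. In the fourth step, either the last letter produces the $Z$, or an earlier letter does and the last is erased. So that step has probability at most $q(1+(r-1)\delta)$. The sixth step has probability $(1-q)^n\tau$, where $\tau$ is its probability conditional on all successors lying in $1^*$. Since $q(1-q)^n\le1/(en)$,
\[
en\,p(\theta)\le(1+(r-1)\delta)\;p(u\Rightarrow v)\;p(1^r\Rightarrow1^r)\;\tau .
\]
Four cases cover all possibilities.
\begin{itemize}
\item If $\delta\le\xi$, Lemma~\ref{lm:gadget} gives $en\,p(\theta)\le0.404\gamma$.
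\item If $\delta>\xi$ and $\mu\ge1-\xi$, then \eqref{eq:mode} applies, and $en\,p(\theta)\le r^2\xi\le\gamma/100$.
\item If $q\ge\xi/2$, the sixth step alone gives $p(\theta)\le e^{-n\xi/2}\le8/(n\xi)^2$, so $en\,p(\theta)\le\gamma/100$.
\item If $\mu<1-\xi$ and $q<\xi/2$, each successor length has conditional probability at most $1-\xi/2$. Kolmogorov--Rogozin gives $\tau\le\xi$, so $en\,p(\theta)\le r\xi\le\gamma/100$.
\end{itemize}
Thus $\OPT_2\le0.404\gamma/(en)$. Comparing the value of a $\frac12$-approximation with $0.16\gamma/n$ would decide the clique problem in fixed-parameter time.

\medskip\noindent\emph{Part 3.}
We reduce from positive one-in-three satisfiability \cite{Sch}. Write each clause as the word formed by its three variables, and list every clause twice, obtaining $X_1,\dots,X_{2s}$. Let $w_0=1X_11\cdots1X_{2s}1$ and $w_1=(10)^{2s}1$.

Consider a morphism taking $w_0$ to $w_1$. By counting zeros, the image of $1$ contains no $0$. By counting ones and using parity, it contains exactly one $1$. So each clause maps to $0$. Such a morphism therefore exists exactly when the instance is positive, and then $\OPT_1=1$.

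On a negative instance, fix a system and a most probable successor of each letter. Let $\delta_i$ be the probability that position $i$ of $w_0$ deviates from that successor. We have $p(\theta)\le1-\delta_i$, as before. We also have $p(\theta)\le\sum_i\delta_i$, because some position must deviate.

So if $p(\theta)>\frac12$, then all $\delta_i<\frac12$, and some set $I$ of positions has $\frac12\le\sum_{i\in I}\delta_i\le1$. The probability of no deviation in $I$ is at least $\frac14$, and that of exactly one is at least $\frac18$. Two derivations cannot differ at exactly one position. Hence, given the choices outside $I$, one of these two events forces failure. It follows that $\OPT_2\le\frac78<0.9$.
\end{proof}

\section{Conclusion}

For sequences with polylogarithmically many letters and steps, the two questions have the following answers.
\begin{enumerate}
\item An optimal derivation and its system can be found exactly in quasi-polynomial time.
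\item For each fixed $\eta$, a system with polylogarithmically many productions attains $(1-\eta)\OPT_2$, and it can be found in quasi-polynomial time.
\end{enumerate}
Bounding only the alphabet or only the number of steps leaves both problems NP-hard to approximate. Bounding both does not give polynomial time unless $\mathrm{FPT}=\mathrm W[1]$.

The exponent in Theorem~\ref{thm:alg} is too large for practical use, and we do not claim that it is optimal. It remains open whether $\OPT_2$ can be attained exactly in quasi-polynomial time for fixed $k$ and $m$, and whether NP-hardness persists with fewer than four letters.

\end{document}
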